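# Parameterized $k$-Clustering: An approximation scheme in $n-k$ for every distance with computable cluster costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Clustering, the input points are split into $k$ clusters so as to minimize their total distance to freely chosen centroids. Fomin, Golovach and Simonov showed that the exact complexity of this problem, parameterized by the cost $D$, depends on the distance: it is fixed-parameter tractable for $L_1$ and W[1]-hard for $L_0$ and $L_\infty$. We show that for approximation one algorithm serves all distances.

Let $n$ be the number of distinct points and let $r=n-k$. Given an oracle for the cost of a single cluster, we find a $(1+\varepsilon)$-approximate clustering deterministically in time
$$(2/\varepsilon)^{O(r)}\cdot n^{\lceil 1/\varepsilon\rceil+1}.$$
Neither symmetry nor the triangle inequality is needed. In the oracle model, the exponent of $n$ is optimal for every $\varepsilon\in(0,1)$, already for metrics. We deduce approximation schemes parameterized by $D$ for integer vectors with $L_p$ distances ($p\ge0$ rational, or $p=\infty$) and for strings with the edit distance. For powers of metrics, fixed $\varepsilon$ and inputs without repeated points, we also obtain, with the same oracle, a $(1+\varepsilon)$-approximate kernel whose number of points is polynomial in $r$.

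For exact solutions, we prove that clustering binary strings with the edit distance is W[1]-hard in $D$. We also prove that, under ETH, the best exponent for $L_0$ is $\sqrt D$ up to a logarithmic factor.

## 1 Introduction

By a *distance* we mean any nonnegative function $\operatorname{dist}(x,c)$ of a point $x$ and a centroid $c$ such that every point is at distance zero from some centroid. We assume that the minima over centroids below are attained. The main examples on $\mathbb R^d$ are
$$\operatorname{dist}_p(x,y)=\sum_{i=1}^d|x[i]-y[i]|^p\qquad(0<p<\infty),$$
the Hamming distance $\operatorname{dist}_0$, and $\operatorname{dist}_\infty(x,y)=\max_i|x[i]-y[i]|$. For these, input points are integer vectors and centroids are real vectors. Another example is the edit distance $\operatorname{ed}$ on strings, with unit-cost insertions, deletions and substitutions.

> **$k$-Clustering with distance dist**
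>
> *Input:* A multiset $X$ with $n$ distinct points, and an integer $1\le k<n$.
>
> *Task:* Find a partition $C_1,\dots,C_k$ of $X$ minimizing $\sum_{i}\min_{c}\sum_{x\in C_i}\operatorname{dist}(x,c)$.

We write $\mathrm{OPT}$ for the minimum and $N$ for the input size. The decision version asks whether $\mathrm{OPT}\le D$.

What is known about this problem varies with the distance. With parameter $k$, approximation schemes exist in Euclidean space [15] and in several other structured metrics [1]. For $\operatorname{dist}_\infty$, on the other hand, factor $2-\varepsilon$ is NP-hard already for $k=4$ [8].

With parameter $D$, Fomin, Golovach and Panolan [10] proved that Hamming clustering of binary vectors is fixed-parameter tractable (FPT) and is unlikely to have a polynomial kernel. Fomin, Golovach and Simonov [11] extended tractability to $\operatorname{dist}_p$ for $0<p\le1$, and proved W[1]-hardness for $p=0$ and $p=\infty$. Bai et al. [3] recently proved W[1]-hardness for the Ulam metric on permutations. A $2$-approximate kernel is known for the variant with equal cluster sizes [4].

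**Our results and approaches.** We ask which distances admit an approximation scheme when the cost is small. It turns out that the only requirement is to be able to evaluate one cluster. Our parameter is
$$r=n-k,$$
the number of merges needed to pass from $n$ distinct points to $k$ clusters. For all the examples above, $\mathrm{OPT}\le D$ implies $r=O(D)$. Unlike $D$, the parameter $r$ does not change when the input is scaled.

A *$\beta$-oracle* returns, for a set of input points taken with their multiplicities, a number between the cost of this cluster and $\beta$ times that cost. Oracle calls and arithmetic on their answers count as single steps. Our main result is the following.

**Theorem 1.** *For every distance and every $\varepsilon\in(0,1]$, given a $\beta$-oracle, a clustering of cost at most $\beta(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(2/\varepsilon)^{O(r)}n^{\lceil1/\varepsilon\rceil+1}$. The oracle is called only on sets of at most $r+1$ distinct points.*

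In this model the exponent of $n$ is exactly right, and an exponential dependence on $r$ is unavoidable.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider randomized algorithms that access the input only through a $1$-oracle, with queries of any size, and that return a $(1+\varepsilon)$-approximate clustering with probability at least $2/3$ whenever the distance is a metric.*

*(a) For some constant $r=r(\varepsilon)$, every such algorithm needs $\Omega(n^{\lceil1/\varepsilon\rceil+1})$ queries when $k=n-r$.*

*(b) Every such algorithm needs $2^{\Omega(r)}$ queries when $k=4$ and $n$ is a multiple of four.*

For concrete distances, the oracle can be implemented.

**Theorem 3.** *Fix a rational $p\ge0$ or $p=\infty$, and let $\varepsilon\in(0,1]$. With distance $\operatorname{dist}_p$, a $(1+\varepsilon)$-approximate clustering can be found in time $(2/\varepsilon)^{O(r)}N^{O(1/\varepsilon)}$. With distance $\operatorname{dist}_p$ or $\operatorname{ed}$, given $D$, one can in time $(2/\varepsilon)^{O(D)}N^{O(1/\varepsilon)}$ either find such a clustering or conclude that $\mathrm{OPT}>D$.*

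The algorithms of [11] go through Cluster Selection, where one point must be picked from each of $t$ groups so as to form a cheapest cluster. That route also yields an approximation scheme when a few sample points determine a good centroid, as they do for $\operatorname{dist}_2$ [14]. It cannot yield Theorem 3, because for $\operatorname{dist}_\infty$ it is W[1]-hard to approximate Cluster Selection within any constant below $2$ (Proposition 1).

Instead, we use the fact that merges are interchangeable. We greedily set aside a *reserve* of cheap disjoint clusters of size $s$. If an optimal cluster has many points outside the reserve, then these points are expensive on average. We remove most of them and make up for the lost merges with unused reserve clusters. This loses a factor of only $s/(s-1)$. The use of a greedy packing for the parameter $n-k$ is in the spirit of Chor, Fellows and Juedes [7]. Trading large components for bounded ones has a precedent in restricted Steiner trees [5].

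With the triangle inequality, the reserve also gives a lossy kernel [17], with size measured by the number of points.

**Theorem 4.** *Fix $z\ge1$. Let $\operatorname{dist}=\rho^z$ for a metric $\rho$, let $X$ have no repeated points, and let $\varepsilon\in(0,1]$. Given the values of $\rho$ on $X$ and a $\beta$-oracle, one can find in time $n^{O(\varepsilon^{-z-1})}$ a set $Y\subseteq X$ of $(2r)^{O(\varepsilon^{-z-1})}$ points that has a partition into $|Y|-r$ clusters of cost at most $\beta(1+\varepsilon)\mathrm{OPT}$.*

Every partition of $Y$ into $|Y|-r$ clusters extends, by adding singletons, to a $k$-clustering of $X$ of the same cost.

Finally, we consider exact solutions. For $\operatorname{dist}_0$, brute force has exponent $O(D)$, while the reduction of [11] excludes exponent $o(D^{1/3})$ under the Exponential Time Hypothesis (ETH). We close this gap up to a logarithmic factor.

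**Theorem 5.** *With distance $\operatorname{dist}_0$ or $\operatorname{ed}$, whether $\mathrm{OPT}\le D$ can be decided in time $2^{O(D)}N^{O(\sqrt D)}$. Under ETH, no algorithm for $\operatorname{dist}_0$ runs in time $f(D)N^{o(\sqrt D/\log D)}$.*

Hardness for $\operatorname{dist}_0$ needs a large alphabet. For the edit distance, two letters suffice.

**Theorem 6.** *$k$-Clustering of binary strings with distance $\operatorname{ed}$ is W[1]-hard parameterized by $D$.*

| Distance | Exact solution | $(1+\varepsilon)$-approximation |
|---|---|---|
| $p=0$ | W[1]-hard [11]; exponent $\sqrt D$ up to a logarithm under ETH [Thm 5] | scheme [Thm 3] |
| $0<p\le1$ | FPT [11] | scheme [Thm 3] |
| $1<p<\infty$ | not treated here | scheme [Thm 3] |
| $p=\infty$ | W[1]-hard [11] | scheme [Thm 3]; exponent $\Theta(1/\varepsilon)$ under ETH [Prop 1] |
| edit | W[1]-hard for binary strings [Thm 6]; exponent $O(\sqrt D)$ [Thm 5] | scheme [Thm 3] |

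*Table 1: $k$-Clustering parameterized by $D$. In Theorem 3, finite $p$ is rational.*

Section 2 fixes notation. Section 3 proves Theorems 1 and 3, Section 4 gives the lower bounds for approximation, and Section 5 constructs the kernel. Sections 6 and 7 contain the exact results, and Section 8 lists open problems.

## 2 Preliminaries and notation

**Cluster notation.** As observed in [11], equal points may be kept together: send each point to a nearest centroid and break ties in a fixed way. We therefore treat $X$ as a set of $n$ points with multiplicities $w(x)$, and put
$$\operatorname{cost}(C)=\min_c\sum_{x\in C}w(x)\operatorname{dist}(x,c).$$
Splitting a cluster never increases the cost, so we may require exactly $k$ nonempty clusters. Singletons cost nothing and can be omitted.

Thus a solution is an *$r$-packing*: a family of disjoint subsets of $X$, each of size at least two, with $\sum_C(|C|-1)=r$. An $r$-packing covers at most $2r$ points, and each of its clusters has at most $r+1$ points.

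**Observation 1** (cf. the $\alpha$-property of [11]). *If $\operatorname{dist}=\rho^z$ for a metric $\rho$, and $\rho(x,y)\ge1$ for distinct $x,y\in X$, then $\operatorname{cost}(C)\ge2^{-z}(|C|-1)$ for every cluster $C$. Hence $r\le2^z\,\mathrm{OPT}$.*

Indeed, at most one point of $C$ is at $\rho$-distance less than $1/2$ from its centroid. The observation applies with $z=p$ when $1<p<\infty$, and with $z=1$ to our other examples.

**Complexity.** We use three known results.

* Under ETH, finding a clique of size $\kappa$ is impossible in time $f(\kappa)N^{o(\kappa)}$ [6].
* For every constant $\gamma>0$, it is W[1]-hard to distinguish graphs with a clique of size $\kappa$ from graphs with no clique of size $\gamma\kappa$ [16].
* In Partitioned Subgraph Isomorphism we are given a graph $H$ on $\{1,\dots,h\}$ and a graph $G$ with vertex classes $V_1,\dots,V_h$. We seek $v_i\in V_i$ such that $v_iv_j\in E(G)$ for all $ij\in E(H)$. Under ETH this is impossible in time $f(h)N^{o(h/\log h)}$, even for $3$-regular $H$. This is Marx's treewidth lower bound [18] applied to $3$-regular expanders, which have treewidth $\Omega(h)$.

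## 3 From $k$-Clustering to weighted set packing

### 3.1 The reserve

Fix an integer $s\ge2$ and a function $g$ on clusters with $0\le g(C)\le\beta\operatorname{cost}(C)$. For a packing $\mathcal P$, write $g(\mathcal P)=\sum_{C\in\mathcal P}g(C)$.

**Definition (Reserve).** For $i=1,2,\dots$, let $G_i$ be an $s$-subset of $X\setminus(G_1\cup\dots\cup G_{i-1})$ that minimizes $g$. Stop after $3r$ sets, or earlier if fewer than $s$ points remain. The *reserve* $S$ is the union of the chosen sets. A cluster is *$S$-bounded* if it has at most $s-1$ points outside $S$.

Note that $|S|\le3rs$.

**Lemma 7.** *There is an $r$-packing $\mathcal P$ of $S$-bounded clusters with $g(\mathcal P)\le\beta\frac{s}{s-1}\mathrm{OPT}$.*

*Proof.* Let $\mathcal P^*$ be an optimal $r$-packing. If the construction stopped early, then every cluster is $S$-bounded and we take $\mathcal P^*$.

Otherwise put $\lambda=g(G_{3r})$. By the greedy choice, $g(G_i)\le\lambda$ for all $i$, and every $s$-subset $A$ of $X\setminus S$ satisfies $g(A)\ge\lambda$. In particular,
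$$\operatorname{cost}(A)\ge\lambda/\beta. \tag{1}$$

Fix an optimal centroid for each cluster of $\mathcal P^*$. The *payment* of a point $x$ in a cluster with centroid $c$ is $w(x)\operatorname{dist}(x,c)$.

Consider a cluster with $m\ge s$ points outside $S$. By (1), any $s$ of these points together pay at least $\lambda/\beta$. Averaging over the $s$-subsets shows that the mean payment of the $m$ points is at least $\lambda/(\beta s)$. Let $e$ be the largest multiple of $s-1$ not exceeding $m-1$, and remove the $e$ points that pay the most among these $m$. The removed points pay at least $e\lambda/(\beta s)$. The cluster keeps between $1$ and $s-1$ points outside $S$, so it becomes $S$-bounded and loses exactly $e$ merges.

Do this for every such cluster. Let $E$ be the number of removed points and $\Lambda$ their total payment. Then $E\le r$, the number $s-1$ divides $E$, and
$$E\lambda\le\beta s\Lambda .$$

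Since $\mathcal P^*$ covers at most $2r$ points, at least $r$ of the sets $G_i$ are disjoint from all its clusters. Add $E/(s-1)$ of them as new clusters, and omit clusters that have become singletons. The result $\mathcal P$ is an $r$-packing of $S$-bounded clusters. The trimmed clusters cost at most $\mathrm{OPT}-\Lambda$ in total. Therefore
$$g(\mathcal P)\le\beta(\mathrm{OPT}-\Lambda)+\frac{E\lambda}{s-1}\le\beta\Big(\mathrm{OPT}+\frac{\Lambda}{s-1}\Big)\le\beta\frac s{s-1}\mathrm{OPT}.\qquad\square$$

### 3.2 The approximation scheme

To find the packing we use color coding [2], as do the algorithms of [10, 11].

**Lemma 8.** *Let $\mathcal F$ be a family of clusters with sizes between $2$ and $r+1$, given together with their values of $g$. An $r$-packing $\mathcal P\subseteq\mathcal F$ minimizing $g(\mathcal P)$, if one exists, can be found in time $2^{O(r)}(|\mathcal F|+n)\log n$.*

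*Proof.* By [19], in time $2^{O(r)}n\log n$ one can construct $2^{O(r)}\log n$ colorings $X\to\{1,\dots,2r\}$ such that every set of at most $2r$ points is colored injectively by one of them.

Fix a coloring. For each color set $I$, let $\mu(I)$ be the least value of $g$ on a member of $\mathcal F$ that the coloring maps bijectively onto $I$. One pass over $\mathcal F$ computes all these values. Dynamic programming over color sets then finds, in time $3^{2r}r^{O(1)}$, disjoint sets $I$ with $\sum(|I|-1)=r$ that minimize $\sum\mu(I)$. Disjoint color sets give disjoint clusters, and an optimal packing is colored injectively by one of the colorings. $\square$

*Proof of Theorem 1.* Let $s=\lceil1/\varepsilon\rceil+1$, so that $s/(s-1)\le1+\varepsilon$. Let $g$ be given by the oracle, with each set queried at most once.

If $s>r+1$, put $S=\emptyset$. Every cluster of an optimal packing is then $S$-bounded, so the conclusion of Lemma 7 holds. Otherwise query all $s$-subsets of $X$ and construct the reserve in time $O(rs\,n^s)$.

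Let $\mathcal F$ consist of all $S$-bounded clusters with between $2$ and $r+1$ points. Then
$$|\mathcal F|\le 2n^{s-1}\sum_{j\le r+1}\binom{3rs}{j}=s^{O(r)}n^{s-1}.$$
Query its members and apply Lemma 8. The total time is $s^{O(r)}n^s$. Since $\operatorname{cost}\le g$, Lemma 7 shows that the resulting packing costs at most $\beta(1+\varepsilon)\mathrm{OPT}$. $\square$

### 3.3 Concrete distances

**Lemma 9.** *Let $D$ be a positive integer. For a cluster $C$ of $t=O(D)$ weighted strings with distance $\operatorname{ed}$, the value $\min\{\operatorname{cost}(C),2D+1\}$ can be computed in time $2^{O(D)}N^{O(1)}$.*

*Proof.* We restrict the usual alignment graph to a band. A node $(j,i_1,\dots,i_t)$ records that $j$ symbols of the centroid have been written and $i_\ell$ symbols of the string $x_\ell$ have been read. There are two kinds of moves.

* Read one symbol of one string $x_\ell$, at cost $w(x_\ell)$.
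* Write a symbol $\sigma$ and choose a subset of the strings, each of which reads its next symbol. Every $x_\ell$ pays $w(x_\ell)$ unless it reads $\sigma$.

The cheapest path from the origin to a node where all strings have been read has length $\operatorname{cost}(C)$. A path of length at most $2D$ only visits nodes with $\sum_\ell|i_\ell-j|\le2D$. There are $2^{O(D)}N$ such nodes, each with $2^{O(D)}N$ moves. $\square$

*Proof of Theorem 3.* For finite $p$, the cost of a cluster splits over the coordinates. If $p\le1$, then in each coordinate one of the input values is optimal [11]. If $1<p<\infty$, each coordinate is a convex problem in one variable. For $p=\infty$, the cost is the value of a linear program [11].

In all cases the cost can be computed up to an exponentially small additive error in polynomial time. By Observation 1, this gives a $(1+\varepsilon/3)$-oracle. Theorem 1 with accuracy $\varepsilon/3$ proves the first statement. For the second, we first report $\mathrm{OPT}>D$ if $r>2^zD$.

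For the edit distance we may assume that $D$ is an integer and $r\le2D$. Run the algorithm of Theorem 1 with $g=\min\{\operatorname{cost},2D+1\}$, computed by Lemma 9. Lemma 7 only requires $g\le\beta\operatorname{cost}$, so we obtain a packing with $g(\mathcal P)\le(1+\varepsilon)\mathrm{OPT}$. If $g(\mathcal P)\le2D$, this is the true cost of $\mathcal P$. Otherwise $\mathrm{OPT}>D$. $\square$

## 4 Lower bounds for approximation

### 4.1 The oracle model

*Proof of Theorem 2.* Let $X$ be a set of $n$ points of weight one, let $t\ge2$, and let $\mathcal H$ be a family of nonempty subsets of $X$ that includes all $t$-subsets. Take the shortest-path metric of the incidence graph of $X$ and $\mathcal H$, and allow every vertex of this graph as a centroid.

Two points of $X$ are at distance $2$. A point is at distance $1$ from the sets that contain it and at distance $3$ from the other sets. Hence
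$$\operatorname{cost}(C)=\min\Big\{2(|C|-1),\ \min_{F\in\mathcal H}\big(3|C|-2|C\cap F|\big)\Big\}. \tag{2}$$

In the *plain* instance, $\mathcal H$ consists of the $t$-subsets only. In the *planted* instance we add some random sets, specified below. Call $C$ *revealing* if its cost differs between the two instances. By (2), for a revealing $C$ some added set $K$ satisfies
$$|C\cap K|>t\quad\text{and}\quad|C\cap K|>|C|/2. \tag{3}$$

Suppose that the plain optimum exceeds $1+\varepsilon$ times the planted optimum, and that each fixed set is revealing with probability at most $\pi$. Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on the plain instance. If none of its queries and none of its at most $r$ output clusters of size at least two is revealing, then it behaves identically on the planted instance and fails there. Its success probability on the planted instance is thus at most $(Q+r)\pi$.

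(a) Let $t=\lceil1/\varepsilon\rceil$, so that $1+\varepsilon<t/(t-1)$. Choose $r$ with $(1+\varepsilon)(r+1)<rt/(t-1)$.

In the plain instance, the second term of (2) equals $|C|$ for $|C|\le t$, and $t+3(|C|-t)$ otherwise. Both terms of (2) are therefore at least $(|C|-1)t/(t-1)$, and the optimum is at least $rt/(t-1)$.

Plant one uniformly random set $K$ of size $r+1$. The optimum drops to at most $r+1$. By (3), a revealing set has at most $2r+1$ points, and at least $t+1$ of them lie in $K$. So we may take
$$\pi=\binom{2r+1}{t+1}\Big(\frac{r+1}{n}\Big)^{t+1},$$
which gives $Q=\Omega(n^{t+1})$.

(b) Fix $0<\delta<(1-\varepsilon)/8$ and let $t=\lceil\delta n\rceil$. In the plain instance every cluster costs at least $2|C|-2t$. Four clusters thus cost at least $2n-8t$, which exceeds $(1+\varepsilon)n$ for large $n$.

Plant the parts of a uniformly random partition of $X$ into four equal sets. The optimum drops to at most $n$. By (3) and Hoeffding's inequality for sampling without replacement, we may take $\pi=4\exp(-t/8)$. Hence $Q=2^{\Omega(n)}$, and $r=n-4$. $\square$

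### 4.2 The $L_\infty$ distance

Both parts of the next statement follow quickly from a construction in [11].

**Proposition 1.** *Let the distance be $\operatorname{dist}_\infty$.*

*(a) Under ETH, the running time in the second statement of Theorem 3 cannot be improved to $f(D,\varepsilon)N^{o(1/\varepsilon)}$.*

*(b) For every constant $\gamma\in(0,1/2)$, it is W[1]-hard with parameter $t+D$ to distinguish instances of Cluster Selection of cost at most $D$ from instances of cost at least $2(1-\gamma)D$.*

*Proof.* The proof of [11, Theorem 3] maps the vertices of a graph to distinct integer vectors with the following properties. Nonadjacent vertices are at distance $4$. Every clique has a centroid within distance $1$ of all its vertices. For $r=\kappa-1$, the optimum is $\kappa$ if there is a clique of size $\kappa$, and at least $\kappa+1$ otherwise.

For (a), take $D=\kappa$ and $\varepsilon=1/(2\kappa)$, and apply [6].

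For (b), start from a gap instance $(G,\kappa)$ of [16]. Form the graph on $\{1,\dots,\kappa\}\times V(G)$ in which $(i,u)$ and $(j,v)$ are adjacent if $i\ne j$ and $uv\in E(G)$. Map it to vectors, group them by the first component, and put $t=D=\kappa$.

A clique of size $\kappa$ in $G$ gives a selection of cost at most $\kappa$. Now suppose that $G$ has no clique of size $\gamma\kappa$, and consider any selection. A maximal family of disjoint nonadjacent pairs in it leaves only a clique uncovered, so it has at least $(1-\gamma)\kappa/2$ pairs. Each pair pays at least $4$. $\square$

## 5 An approximate kernel for powers of metrics

We need a weighted form of a standard counting argument from kernelization for set packing; see, for example, [9].

**Lemma 10.** *Given $g$ on the $j$-subsets of $X$, one can find in time $n^{O(j)}$ a family $\mathcal R_j$ of at most $(2r+1)^j$ of them with the following property. If a $j$-set $C$ is disjoint from a set $Z$ with $|Z|\le2r$, then some $C'\in\mathcal R_j$ is disjoint from $Z$ and has $g(C')\le g(C)$.*

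*Proof.* Scan the $j$-sets in nondecreasing order of $g$. Keep $C$ if every proper subset $K\subset C$ lies in fewer than $(2r+1)^{j-|K|}$ previously kept sets. At all times, every $K$ with $|K|\le j$ lies in at most $(2r+1)^{j-|K|}$ kept sets. Taking $K=\emptyset$ gives the size bound.

If $C$ was kept, take $C'=C$. Otherwise $C$ was rejected because of some $K\subset C$, which at that moment lay in $(2r+1)^{j-|K|}$ kept sets. A point of $Z$ is not in $K$, so it belongs to at most $(2r+1)^{j-|K|-1}$ of these sets. Hence one of them avoids $Z$, and it was scanned before $C$. $\square$

*Proof of Theorem 4.* Choose an integer $s=O(1/\varepsilon)$, $s\ge2$, with $\frac{s}{s-1}(1+2/s)^z\le1+\varepsilon$, and let $b=s+\lceil s^{z+1}\rceil$. Let $g$ be given by the oracle, and construct the reserve $S$.

For $a\in S$, let $\Gamma(a)$ consist of the $2r$ points of $X\setminus S$ nearest to $a$, or of all these points if there are fewer. Let $Y$ be the union of $S$, the sets $\Gamma(a)$, and the members of $\mathcal R_2,\dots,\mathcal R_b$. Then $|Y|=(2r)^{O(b)}$, and the construction takes time $n^{O(b)}$.

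Take the packing $\mathcal P$ of Lemma 7. We move its clusters into $Y$ one at a time, preserving their sizes and their disjointness.

*Clusters with more than $b$ points.* Such a cluster $C$ has at least $s^{z+1}$ points in $S$. Let $c$ be an optimal centroid of $C$, and let $a\in C\cap S$ be nearest to $c$. Then $\rho(a,c)^z\le\operatorname{cost}(C)/s^{z+1}$.

If $x\in C\setminus Y$, then $|\Gamma(a)|=2r$. The current packing covers at most $2r$ points, including $x$, so some $x'\in\Gamma(a)$ is uncovered. Replace $x$ by $x'$. We have
$$\rho(x',c)\le\rho(x,a)+\rho(a,c)\le\rho(x,c)+2\rho(a,c).$$
Fewer than $s$ points of $C$ are replaced. By Minkowski's inequality, the new cluster $C'$ satisfies
$$\operatorname{cost}(C')^{1/z}\le\operatorname{cost}(C)^{1/z}+2s^{1/z}\rho(a,c)\le(1+2/s)\operatorname{cost}(C)^{1/z}.$$
Thus $\operatorname{cost}(C')\le(1+2/s)^zg(C)$.

*Clusters with at most $b$ points.* Apply Lemma 10 to $C$, with $Z$ the union of the other current clusters. This gives a replacement $C'\subseteq Y$ with $\operatorname{cost}(C')\le g(C')\le g(C)$.

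The final $r$-packing lies in $Y$ and costs at most $(1+2/s)^zg(\mathcal P)\le\beta(1+\varepsilon)\mathrm{OPT}$. $\square$

## 6 Exact solutions and the $L_0$ distance

In this section we prove Theorem 5.

### 6.1 An algorithm with exponent $O(\sqrt D)$

By Observation 1 we may assume $r\le2D$. We follow the proof of Lemma 8, with $g=\operatorname{cost}$ and all clusters allowed. It suffices to compute $\mu(I)$ whenever $\mu(I)\le D$.

If $|I|\le\sqrt D$, try all choices of one point of each color in $I$. Evaluate each choice coordinatewise for $\operatorname{dist}_0$, and by Lemma 9 for $\operatorname{ed}$.

If $|I|>\sqrt D$, a cluster of cost at most $D$ contains a point within distance $\sqrt D$ of its centroid. We may assume that the centroid uses only symbols that occur in the input. This leaves $N^{O(\sqrt D)}$ candidate centroids. For each of them, take the point of each color in $I$ that pays the least.

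The total time is $2^{O(D)}N^{O(\sqrt D)}$.

### 6.2 The lower bound

We encode edges by vectors as in [11, Theorem 2]. We start from a sparse pattern, and we add coordinates that force the solution to have a single cluster.

Take an instance of Partitioned Subgraph Isomorphism in which $H$ is $3$-regular with $h$ vertices and $T=3h/2$ edges. We may assume that $G$ has at least $T$ edges, and that each of them joins two classes adjacent in $H$. Put $P=h+3$.

There are $h$ *main* coordinates, and $P$ *private* coordinates for each edge of $G$. Vertices are represented by distinct integers. A *fresh* value is an integer that represents no vertex and is used in only one entry.

* For an edge $uv$ with $u\in V_i$ and $v\in V_j$, create a vector with $u$ in main coordinate $i$, with $v$ in main coordinate $j$, and with fresh values in the other main coordinates. It has $1$ in its own private coordinates and $0$ in the other private coordinates.
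* Create one more vector $a$, with fresh values in the main coordinates and $0$ elsewhere.

All weights are one. Set $r=T$ and $D=T(P+h-2)+h$.

Suppose that $v_1,\dots,v_h$ is a solution. Cluster $a$ with the $T$ corresponding edge vectors. With the centroid $(v_1,\dots,v_h,0,\dots,0)$, this cluster costs $D$.

Conversely, consider an $r$-packing of cost at most $D$. Let $C$ be one of its clusters and let $j$ be the number of edge vectors in $C$. Put $\eta=0$ if $a\in C$ and $\eta=1$ otherwise, so that $|C|=j+1-\eta$.

The $jP$ private coordinates of these edge vectors are not constant on $C$, so they cost at least $jP$. Of the $h|C|$ main entries, at most $2j$ vertex entries and at most $h$ fresh entries agree with the centroid. Therefore
$$\operatorname{cost}(C)\ge jP+h|C|-2j-h=(|C|-1)(P+h-2)+\eta(h+1).$$
Summing over the clusters shows that each of them contains $a$. So there is one cluster, formed by $a$ and $T$ edge vectors. Its main coordinates cost at most $D-TP=h(T+1)-2T$. Hence at least $2T$ main entries agree with its centroid $c$.

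Let $U=\{i:c[i]\in V_i\}$ and $u=h-|U|$. Let $T_2$ be the number of selected edge vectors whose two vertex entries both agree with $c$. At most $u$ fresh entries and at most $T+T_2$ vertex entries agree with $c$, so
$$T\le u+T_2.$$
The vectors counted by $T_2$ correspond to distinct edges of $H$ inside $U$. As $H$ is $3$-regular, $T_2\le T-3u/2$. It follows that $u=0$ and $T_2=T$, so $c[1],\dots,c[h]$ is a solution.

Since $D=\Theta(h^2)$, time $f(D)N^{o(\sqrt D/\log D)}$ would contradict ETH. This completes the proof of Theorem 5. $\square$

## 7 The edit distance

In a periodic string, shortening any $\kappa$ blocks gives a string on a shortest path to one and the same shorter periodic string. A bounded budget therefore allows a centroid to choose any $\kappa$ vertices of a graph. We combine this with a known device: many copies of a short string turn the search for a median into the search for a longest common subsequence [13], [12, Section 6.7].

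*Proof of Theorem 6.* We reduce from Clique. Let $G$ have vertices $1,\dots,\nu$ and edges $e_1,\dots,e_m$, and let $\kappa\ge3$. Put
$$T=\binom\kappa2,\qquad q=\kappa+1,\qquad P=T\kappa(q+1)+\kappa+3,\qquad M=2P.$$
We may assume $\nu\ge\kappa$ and $m\ge T$.

For $U\subseteq\{1,\dots,\nu\}$, let $B_U$ be the concatenation of $\nu$ blocks, where block $v$ is $0^{q-1}1$ if $v\in U$ and $0^q1$ otherwise. The input consists of

* $T$ copies of $a=(0^q1)^{\nu-\kappa}\,0^{mM}$;
* one copy of $b=B_\emptyset\,0^{mM}$;
* for each $i$, one copy of the *edge string* $x_i=B_{e_i}\tau_i$, where $\tau_i=0^{iM}1^P0^{(m-i)M}$.

With $L=|b|$, we have $|a|=L-\kappa(q+1)$ and $|x_i|=L+P-2$. Set
$$r=T+1,\qquad D=T\big(P-2+\kappa(q+1)\big)+\kappa .$$
The construction takes polynomial time, and $D$ depends only on $\kappa$.

Suppose that $K$ is a clique of size $\kappa$. Cluster $a$, $b$ and the $T$ edge strings of $K$, with centroid $c=B_K0^{mM}$. The string $c$ is a subsequence of $b$ and of these edge strings, and $a$ is a subsequence of $c$. All distances to $c$ are thus differences of lengths, and the cost is $\kappa+T(P-2+\kappa)+T\kappa q=D$.

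For the converse, consider an $r$-packing of cost at most $D$.

**Claim 7.1.** *The packing has one cluster, formed by $a$, $b$ and $T$ edge strings.*

*Proof.* We first show that $\operatorname{ed}(\tau_i,\tau_j)\ge2P$ for $i\ne j$. If an alignment pairs a one with a one, then the numbers of zeros before them differ by at least $M$, so the alignment costs at least $M=2P$. Otherwise each of the $2P$ ones needs its own operation.

Removing a common prefix preserves the edit distance, and $\operatorname{ed}(x_i,B_\emptyset\tau_i)\le2$. Hence $\operatorname{ed}(x_i,x_j)\ge2(P-2)$. By comparing lengths, $x_i$ is at distance at least $P-2$ from both $a$ and $b$.

So a cluster of the packing with $j$ edge strings costs at least $j(P-2)$. For $j\ge2$ this follows by summing the triangle inequality over all pairs of its edge strings. For $j=1$ it follows because the cluster also contains $a$ or $b$.

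As $(T+1)(P-2)=D+1$, the packing covers at most $T$ edge strings. The number of distinct strings it covers is $T+1$ plus the number of its clusters. The claim follows. $\square$

Let $Y$ consist of $b$ and the $T$ selected edge strings.

**Claim 7.2.** *The strings of $Y$ have a common subsequence of length at least $L-\kappa$.*

*Proof.* Let $c$ be an optimal centroid. For $y\in Y$, fix an optimal alignment with $c$, and let $u_y$ be the number of positions of $c$ that are not paired with an equal symbol of $y$. Then $\operatorname{ed}(y,c)\ge|y|-|c|+u_y$. Also $\operatorname{ed}(a,c)\ge|c|-|a|$. Adding these inequalities with multiplicities gives
$$D\ge\sum_{y\in Y}|y|-T|a|-\Big(|c|-\sum_{y\in Y}u_y\Big).$$
Since $\sum_y|y|-T|a|=D+L-\kappa$, we get $|c|-\sum_yu_y\ge L-\kappa$. The positions of $c$ that are paired with equal symbols in all the alignments form the required subsequence. $\square$

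Let $c'$ be this subsequence. Fix an embedding of $c'$ into $b$. It omits at most $\kappa$ symbols of $b$.

**Claim 7.3.** *If a one of $c'$ is mapped to the $j$-th one of $b$, then every embedding of $c'$ into a string $x_i\in Y$ maps it to the $j$-th one of $x_i$.*

*Proof.* Call the number of zeros before a one its *level*. The $j$-th one of $b$ has level $jq$, so the one in question has level between $jq-\kappa$ and $jq$ in $c'$.

The string $x_i$ has two zeros fewer than $b$, so an embedding into $x_i$ omits at most $\kappa-2$ zeros. The image therefore has level between $jq-\kappa$ and $jq+\kappa-2$. In $x_i$, the ones before the $j$-th have level at most $(j-1)q=jq-\kappa-1$. The ones after it, including those of $\tau_i$, have level at least $(j+1)q-2=jq+\kappa-1$. $\square$

Cut $b$ after each one that the embedding retains, and cut $c'$ and each $x_i\in Y$ after the corresponding ones. By Claim 7.3, each segment of $c'$ embeds into the corresponding segment of every string of $Y$.

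Consider a segment of $b$ that contains $\ell$ blocks, one of which belongs to an endpoint of a selected edge $e_i$. At least $\ell-1$ ones of this segment are omitted. The corresponding segment of $x_i$ has fewer zeros, so at least one zero is omitted as well. The segment thus has at least $\ell$ omitted symbols, and it accounts for at most $\ell$ endpoints.

Summing over these segments, the selected edges have at most $\kappa$ endpoints in total. There are $\binom\kappa2$ selected edges, so they form a clique of size $\kappa$. $\square$

## 8 Conclusion and open problems

With parameter $n-k$, approximating $k$-Clustering reduces to evaluating single clusters, whatever the distance is. The exponent $\lceil1/\varepsilon\rceil+1$ of this reduction is optimal in the oracle model. Particular distances can do better: for $0<p\le1$ and parameter $D$, the exact algorithm of [11] has a constant exponent. What is the best dependence of the exponent on $\varepsilon$ for $\operatorname{dist}_0$ and for the edit distance?

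Theorem 4 excludes repeated points, because replacing a heavy point by a nearby one can change the cost of a large cluster substantially. We do not know for which distances a similar kernel exists when multiplicities are arbitrary.

Finally, the reduction of Section 7 has $D=O(\kappa^6)$. Under ETH, the best exponent for exact clustering of binary strings with the edit distance therefore lies between $D^{1/6}$ and $\sqrt D$, up to constant factors. Determining it remains open.
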